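\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Lip}{Lip}

\title{Monotone Mean Field Games of Controls without Convexity in the State:\\
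Sharp H\"older Exponents under Idiosyncratic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lasry-Lions monotone mean field games of controls with nondegenerate idiosyncratic noise and any constant common noise. The costs have Lipschitz gradients and quadratic growth, are strongly convex in the control, and have lower bounds of linear growth. Assuming also joint convexity and a small control interaction, Li, Liu, Mou and Wu proved that the gradient $\partial_xV$ of the value function is $\W_1$-Lipschitz in the measure. We determine what remains without these two assumptions. The equilibrium still exists and is unique. For $2\le q<\infty$ and $1\le p\le q$, on sets of bounded $q$-th moment, $\partial_xV$ is H\"older continuous under $\W_p$ with exponent $\min\{1,p(q-1)/(p+q)\}$. Smooth examples show that every exponent below one in this family is optimal for long horizons, in dimension one without common noise and in dimension two with any common noise. In the one-dimensional example the master equation has no weak solution in the sense of Li, Liu, Mou and Wu, and the value function fails to be Lions differentiable at a generic measure.
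\end{abstract}

\noindent\textbf{MSC codes.} 35Q89, 49N80, 60H30, 91A16.

\section{Introduction}

\subsection{Background}
Global solutions of the master equation under the monotonicity condition of Lasry and Lions \cite{LL} are usually built in one of two settings. In the first, the idiosyncratic noise is nondegenerate and the assumptions keep $\partial_xV$ bounded. This is the setting of \cite{CDLL,MZ} and, for mean field games of controls (MFGC), of \cite{LLMS} and the Lasry-Lions part of \cite{JM}. In the second, the costs may grow quadratically but are convex. Chassagneux, Crisan and Delarue \cite{CCD} treat the two settings side by side. In both, $\partial_xV$ is Lipschitz continuous in the measure.

Li, Liu, Mou and Wu \cite{LLMW} recently developed the second setting for MFGC whose data are not differentiable in the measure. They show that $\partial_xV$ is Lipschitz under $\W_1$. Their notion of weak solution, and its equivalence with other notions, are formulated in this Lipschitz class.

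\subsection{Motivations}
The Lasry-Lions theorem of \cite{LLMW} assumes that the terminal cost $G$ is convex in the state and that the Lagrangian $L$ is jointly convex in the state and the control. This is a substantial restriction. Convexity gives
\[
\partial_xG(X^1,\mu^1)\cdot(X^1-X^2)\ge G(X^1,\mu^1)-G(X^2,\mu^1).
\]
Adding the symmetric inequality shows the known fact that convex Lasry-Lions monotone data are displacement monotone (see \cite{Ahuja,GMMZ}). So the games for which only Lasry-Lions monotonicity is available are left out.

Without idiosyncratic noise, some convexity is needed to prevent shocks. With nondegenerate noise there are no shocks, and one may hope to merge the two settings above by dropping convexity and keeping quadratic growth. We show that the Lipschitz theory does not survive this step, even locally and for smooth data, and we find the exact regularity that replaces it.

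\subsection{Our contributions}
For $2\le q<\infty$ and $1\le p\le q$, set
\begin{equation}\label{theta}
\theta(p,q):=\min\Big\{1,\frac{p(q-1)}{p+q}\Big\}.
\end{equation}

\subsubsection{The estimate without convexity}
We assume nondegenerate idiosyncratic noise and keep the regularity, growth and Lasry-Lions assumptions of \cite{LLMW}, together with strong convexity in the control. Joint convexity is replaced by a lower bound of linear growth. We prove that the game has a unique equilibrium (Theorem \ref{thm:exist}) and that
\[
|\partial_xV(t,x,\mu)-\partial_xV(t,x,\nu)|\le C(1+|x|)^2\,\W_p(\mu,\nu)^{\theta(p,q)}
\]
on sets of bounded $q$-th moment (Theorem \ref{thm:upper}). On bounded subsets of $\cP_2$ the exponent is $1/3$ under $\W_1$ and $1/2$ under $\W_2$.

\subsubsection{Matching lower bounds}
In dimension one and without common noise, we take
\[
L=\tfrac12a^2,\qquad G(x,\mu)=g(x)+x\int y\,\mu(\mathrm dy).
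\]
Here $g\ge0$ is smooth, $g''\ge-1$, and all derivatives of $g$ of order at least two are bounded. These data satisfy every assumption of the Lasry-Lions theorem in \cite{LLMW} except the convexity of $g$. For a suitable $g$ we prove the following (Theorem \ref{thm:1d} and Corollary \ref{cor:noweak}).
\begin{itemize}
\item For $T-t<1$, $\partial_xV(t,\cdot,\cdot)$ is globally Lipschitz.
\item For $T-t\ge1$, no exponent $\theta(p,q)<1$ can be increased, at any $x$ and on any nonempty open subset of $\cP_q$.
\item For $T-t\ge1$ and $\mu$ in a dense $G_\delta$ subset of $\cP_2$, the function $V(t,x,\cdot)$ is not Lions differentiable at $\mu$, for all but at most one $x$.
\item For $T\ge1$, the master equation has no weak solution in the sense of \cite{LLMW}.
\end{itemize}
Thus a bound on the $q$-th moment guarantees $\W_2$-Lipschitz continuity exactly when $q\ge4$, and never guarantees $\W_1$-Lipschitz continuity. Common noise does not help: in dimension two and for long horizons, the exponents are optimal for every intensity of common noise (Theorem \ref{thm:common}).

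The exponent has a simple origin. At distance $R$ from the origin, the viscous Hamilton-Jacobi equation can have a layer of width $1/R$ across which the destination of a player changes by $R$. A bound on the $q$-th moment allows a mass $R^{-q}$ to sit there. Moving this mass across the layer costs $R^{-1-q/p}$ in $\W_p$ and shifts the terminal mean by $R^{1-q}$.

\subsubsection{Relation with earlier work}
The heat flow is known to admit unbounded log-Hessians; see Brigati and Pedrotti \cite{BP} and also \cite{HZ}. Hessian bounds under weakened convexity are given in \cite{CCE}. Lemma \ref{lem:layer} uses the idea of \cite{BP} of balancing a tilted measure between two distant regions. These works concern the space variable only. For master equations, the example \cite[Example 10.1]{MZ} and the H\"older estimates of \cite{Meynard} concern data that are themselves not smooth. To our knowledge, neither a loss of regularity in the measure for smooth monotone data with nondegenerate noise, nor the exponent \eqref{theta}, has appeared before.

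The upper bound uses the weak formulation of \cite{CL} (see \cite{HS} for existence results with unbounded controls) and the duality argument of \cite{LL}. Existence follows the continuation method of \cite{HP}, applied to common noise in \cite{CDLL}. The main new estimate is Proposition \ref{prop:initial}. It bounds the dependence of the optimal law on the starting point polynomially, whereas Gronwall's inequality would give an exponential loss. Our positive results concern the equilibrium and the value function; we do not propose a new notion of solution for the master equation.

\subsection*{Organization}
Section 2 describes the game and the assumptions. Section 3 studies one player in a random environment. Section 4 proves existence, uniqueness and the upper bound. Section 5 contains the examples.

\section{Preliminaries}

\subsection{The game and its value function}
Fix $T>0$, $\sigma>0$ and $\sigma_0\ge0$. We write $M_q(\mu)=(\int|x|^q\dd\mu)^{1/q}$, and $\cP_q$ carries the distance $\W_q$. The data are
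\[
L:\R^d\times\R^d\times\cP_2(\R^{2d})\to\R,\qquad G:\R^d\times\cP_2(\R^d)\to\R .
\]
They do not depend on time, so we describe the game started at time $0$. Then $V(t,\cdot,\cdot)$ is the value of the game with horizon $T-t$. The constants in Sections 2--4 are uniform over horizons in $(0,T]$.

Let $\Omega=\R^d\times C([0,T];\R^d)^2$, with coordinates $(\xi,B,B^0)$. Under $\PP_\mu$, $\xi$ has law $\mu$ and $(B,B^0)$ is an independent Brownian motion. Let $\mathbb F$ be the completed filtration of the coordinates and $\mathbb F^0$ that of $B^0$. We write $\E_t$ for conditioning on $\cF_t$. The state is
\[
X_t=\xi+\sigma B_t+\sigma_0B^0_t .
\]

\begin{definition}
A control from $\mu\in\cP_2(\R^d)$ is a pair $(\Q,\alpha)$, where $\Q\ll\PP_\mu$ and $\alpha$ is progressive with $\E^\Q\int_0^T|\alpha_t|^2\dd t<\infty$. We require that, under $\Q$, $\xi$ has law $\mu$ and $(B^\alpha,B^0)$ is an $\mathbb F$-Brownian motion, where $B^\alpha_t:=B_t-\sigma^{-1}\int_0^t\alpha_s\dd s$.
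\end{definition}

Thus $\mathrm dX=\alpha\dd t+\sigma\dd B^\alpha+\sigma_0\dd B^0$ under $\Q$. Every square-integrable closed-loop control, as used in \cite{LLMW}, gives such a pair \cite[Chapter 7]{LS}, and the optimal controls found below are closed-loop. When $\mu=\delta_x$ we drop the coordinate $\xi$ and write $X^x$ and $\PP$. The same pair $(\Q,\alpha)$ is then a control from every starting point.

To treat both costs at once, put $\lambda(\mathrm dt)=\mathrm dt+\delta_T(\mathrm dt)$ and $\alpha_T:=0$. Let $L_t:=L$ for $t<T$, and $L_T(x,a,\rho):=G(x,\pi_1\#\rho)$, where $\pi_1\#\rho$ is the first marginal. A \emph{flow} is an $\mathbb F^0$-progressive process $\rho$ in $\cP_2(\R^{2d})$ with $\E\int M_2(\rho_t)^2\lambda(\mathrm dt)<\infty$, defined up to $\lambda\otimes\PP$-null sets. The flow of a control is the conditional law $\rho_t$ of $(X_t,\alpha_t)$ under $\Q$ given $\cF^0_t$, or equivalently given $\cF^0_T$. Its first marginal is denoted $\mu_t$. The cost of a control against a flow $\rho$ is
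\[
\E^\Q\int L_t(X_t,\alpha_t,\rho_t)\,\lambda(\mathrm dt).
\]

\begin{definition}
An equilibrium from $\mu$ is a control from $\mu$ that minimizes the cost against its own flow. If it is unique, $V(0,x,\mu)$ is the minimal cost against this flow among controls from $\delta_x$.
\end{definition}

\subsection{Main assumptions}
\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $\partial_xG$, $\partial_xL$ and $\partial_aL$ exist and are $C_{Lip}$-Lipschitz in all variables, under $\W_1$ for the measure.
\item[(ii)] $G$ and $L$ are continuous, $|G|\le C(1+|x|+M_1(\mu))^2$, and $|L|\le C(1+|x|+|a|+M_1(\rho))^2$.
\item[(iii)] $a\mapsto L(x,a,\rho)-\frac{c_0}2|a|^2$ is convex, for some $c_0>0$.
\item[(iv)] $\int[L_t(\cdot,\rho)-L_t(\cdot,\rho')]\dd(\rho-\rho')\ge0$ for all $t\le T$ and $\rho,\rho'\in\cP_2(\R^{2d})$.
\item[(v)] $G(x,\delta_0)\ge-C(1+|x|)$ and $L(x,a,\delta_0)\ge-C(1+|x|+|a|)$.
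\end{enumerate}
\end{assumption}

Items (i)--(iii) are Assumptions 2.4, 2.5 and 2.6(i) of \cite{LLMW}, and (iv) is the Lasry-Lions condition for $L$ and $G$. Item (v) follows from their convexity Assumption 2.10. Some lower bound is needed, since $G=-|x|^2$ and $L=\frac12|a|^2$ give the value $-\infty$ for large $T$. We do not use the smallness condition \cite[Assumption 2.6(ii)]{LLMW}.

Assumption \ref{ass} is in force throughout. Unless stated otherwise, constants $c,C>0$ depend only on $d,T,\sigma,\sigma_0$ and the data. With $z=(x,a)$, we decompose
\[
L_t(z,\rho)=L_t(0,\rho)+L^0_t(z)+F_t(z,\rho),\qquad L^0_t(z):=L_t(z,\delta_0)-L_t(0,\delta_0).
\]
The first term does not affect optimal controls. We have $F_t(0,\rho)=0$ and $F_t(\cdot,\delta_0)=0$, and $F_t$ satisfies (iv). Hence
\begin{equation}\label{F}
\Lip\big(F_t(\cdot,\rho)-F_t(\cdot,\rho')\big)\le C\W_1(\rho,\rho'),\qquad \int F_t(\cdot,\rho)\dd\rho\ge0 .
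\end{equation}

\subsection{Three elementary estimates}
Our estimates are naturally expressed through the transport cost
\[
\mathsf c(x,y):=r\min\{1,r|x-y|\},\quad r=1+|x|+|y|,\qquad
\D(\mu,\nu):=\inf_{\xi\sim\mu,\ \xi'\sim\nu}\E[\mathsf c(\xi,\xi')].
\]

\begin{lemma}\label{lem:holder}
With $\theta=\theta(p,q)$, we have $\D(\mu,\nu)\le(1+M_q(\mu)+M_q(\nu))^{1+\theta}\,\W_p(\mu,\nu)^\theta$.
\end{lemma}
\begin{proof}
We have $\mathsf c(x,y)\le r^{1+\theta}|x-y|^\theta$ and $\frac{1+\theta}q+\frac\theta p\le1$. Apply H\"older's inequality to an optimal coupling for $\W_p$.
\end{proof}

\begin{lemma}\label{lem:coercive}
Let $X_s=X_t+\int_t^s\alpha_u\dd u+w_s$ on $[t,T]$, with $\alpha\in L^2$ and $w$ continuous. Put $r=1+|X_t|+\sup|w|$. Then
\[
\int_{[t,T]}L^0_s(X_s,\alpha_s)\,\lambda(\mathrm ds)\ge c\int_t^T|\alpha_s|^2\dd s-Cr^2 .
\]
\end{lemma}
\begin{proof}
By (i) and (iii), $L^0_s(x,a)\ge\frac{c_0}4|a|^2-C(1+|x|)^2$ for $s<T$. So there is $C_1$ such that $L^0_s\ge\frac{c_0}8|a|^2$ when $|a|\ge C_1(1+|x|)$. For the other values of $a$, and for $s=T$, (v) gives $L^0_s\ge-C(1+|x|)$.

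Let $\beta_s=|\alpha_s|\mathbf 1_{\{|\alpha_s|\ge C_1(1+|X_s|)\}}$. Since $|\alpha_s|\le\beta_s+C_1(1+|X_s|)$, Gronwall's inequality gives $\sup|X|+\|\alpha\|_{L^2}\le C(r+\|\beta\|_{L^2})$. The integral is therefore at least $\frac{c_0}8\|\beta\|_{L^2}^2-C(r+\|\beta\|_{L^2})$, and $\|\beta\|^2_{L^2}\ge c\|\alpha\|_{L^2}^2-r^2$.
\end{proof}

\begin{lemma}\label{lem:hell}
Let $M,M'$ be positive probability densities, $\Lambda=\log(M/M')$ and $\hh^2=\E[(\sqrt M-\sqrt{M'})^2]$. For every random variable $\Theta$,
\[
\E\big[|M-M'||\Theta|\big]\le\hh\,\big(2\E[(M+M')\Theta^2]\big)^{1/2},\qquad
\hh^2\le\E[M\Lambda],\qquad \hh^2\le\E[(M+M')(1\wedge\Lambda^2)].
\]
\end{lemma}
\begin{proof}
The first bound is Cauchy-Schwarz. The second follows from $\Lambda\ge2(1-\sqrt{M'/M})$. The third follows from $(\sqrt M-\sqrt{M'})^2=(M\vee M')(1-e^{-|\Lambda|/2})^2$.
\end{proof}

\section{The control problem in a random environment}

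Put $\cR_t=1+\sup_{s\le t}|B^0_s|$. An \emph{environment of size $K$} is an $\mathbb F^0$-progressive family of functions $f_t:\R^{2d}\to\R$ such that:
\begin{itemize}
\item $f_t(0)=0$, $f_T$ does not depend on $a$, and $k_t:=\Lip(f_t)\le K\cR_t$;
\item $\ell_t:=L^0_t+f_t$ has $C_{Lip}$-Lipschitz partial gradients and, for $t<T$, satisfies Assumption \ref{ass}(iii).
\end{itemize}
Environments form a convex set. This set contains $0$, and it contains $F(\rho):=(F_t(\cdot,\rho_t))_t$ whenever $M_2(\rho_t)/\cR_t$ is bounded. It is stable under multiplication by $\mathbb F^0$-progressive processes with values in $[0,1]$. Constants $c_K,C_K$ may also depend on $K$. We set
\[
\cJ_t(\alpha):=\int_{[t,T]}\ell_s(X_s,\alpha_s)\,\lambda(\mathrm ds),\qquad
N_t^2:=\E\Big[\int_{[t,T]}k_s^2\,\lambda(\mathrm ds)\,\Big|\,\cF^0_t\Big]\le CK^2\cR_t^2 ,
\]
and write $\cJ^x_t$ when $X=X^x$.

\begin{proposition}\label{prop:control}
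Let $f$ be an environment of size $K$. There is an $\mathbb F^0$-progressive field $v(t,x)$, semiconcave in $x$, with the following properties. Let $u=\partial_xv$ where this gradient exists and $u=0$ elsewhere. For $t<T$, let $\hat a(t,x)$ minimize $a\mapsto u(t,x)\cdot a+\ell_t(x,a)$. Then
\begin{equation}\label{bounds}
v(t,x)\le C(1+|x|)(1+|x|+N_t),\quad |u(t,x)|\le C(1+|x|+N_t),\quad |\hat a(t,x)|\le C_K(|x|+\cR_t).
\end{equation}
Every control $(\Q,\alpha)$ satisfies
\begin{equation}\label{gap}
\E^\Q_t[\cJ_t(\alpha)]-v(t,X_t)\ge\frac{c_0}2\,\E^\Q_t\int_t^T|\alpha_s-\hat a(s,X_s)|^2\dd s ,
\end{equation}
and both sides vanish if $\alpha_s=\hat a(s,X_s)$.
\end{proposition}

\begin{proof}
By conditioning on $\xi$, it suffices to consider controls from a point $x$.

\textbf{Step 1.} Let $H^n_t(x,p)=\min_{|a|\le n}\{p\cdot a+\ell_t(x,a)\}$, which is $n$-Lipschitz in $p$. By \cite[Sections 2--3]{EPQ}, the backward equation
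\[
Y^{n,x}_t=\ell_T(X^x_T)+\int_t^TH^n_s(X^x_s,P^{n,x}_s)\dd s-\sigma\int_t^TP^{n,x}_s\cdot\mathrm dB_s-\int_t^TZ^{n,x}_s\cdot\mathrm dB^0_s
\]
has a unique square-integrable solution under $\PP$. Moreover $Y^{n,x}_t$ is the essential infimum of $\E^\Q_t[\cJ^x_t(\alpha)]$ over controls with $|\alpha|\le n$.

This set of controls does not depend on $x$, and $\partial_x\ell$ is Lipschitz. So $x\mapsto Y^{n,x}_t-C|x|^2$ is concave. Lemma \ref{lem:coercive} and $|f_s(z)|\le k_s|z|$ give a lower bound, and the control $\alpha=0$ gives an upper bound:
\[
-C(1+|X^x_t|+N_t)^2\le Y^{n,x}_t\le C(1+|X^x_t|)(1+|X^x_t|+N_t).
\]
Extending from rational $x$, we obtain a version that is continuous in $(t,x)$. Define $v_n$ by $Y^{n,x}_t=v_n(t,X^x_t)$. On $[t,T]$ the equation involves $x$ and $B|_{[0,t]}$ only through $X^x_t$, so $v_n(t,y)$ is $\cF^0_t$-measurable.

Let $p\ne0$ be a supergradient of $v_n(t,\cdot)$ at $y$, and let $r=1+|y|+N_t$. Then $v_n(t,y-rp/|p|)\le v_n(t,y)-r|p|+Cr^2$. Hence $|p|\le Cr$, uniformly in $n$.

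\textbf{Step 2.} For $\psi\in C_c^\infty(\R^d)$, the process $\int Y^{n,x}_t\psi(X^x_t)\dd x=\int v_n(t,y)\psi(y)\dd y$ is $\mathbb F^0$-adapted. So its covariation with $B$ vanishes. By It\^o's formula and the stochastic Fubini theorem, this means
\[
\int\big[P^{n,x}_t\psi(X^x_t)+Y^{n,x}_t\,\nabla\psi(X^x_t)\big]\dd x=0 .
\]
Thus $P^{n,x}_t=\partial_xv_n(t,X^x_t)$ for almost every $(t,\omega,x)$.

For $t>0$, $X^x_t$ has a density given $\cF^0_t$. It is therefore a.s.\ a point of differentiability of the semiconcave function $v_n(t,\cdot)$, and the gradient is continuous at such points. Hence $\partial_xv_n(t,X^x_t)$ is continuous in $x$ for convergence in $\mathrm dt\otimes\PP$-measure. So is $P^{n,x}$, by the stability of Lipschitz backward equations. The identity thus holds for every $x$.

\textbf{Step 3.} The fields $v_n$ decrease to a field $v$ with the same bounds, and semiconcavity gives $\partial_xv_n\to\partial_xv$ a.e. Together with strong convexity in $a$, this proves \eqref{bounds}. Let $H_t(x,p)=\min_a\{p\cdot a+\ell_t(x,a)\}$. By dominated convergence, $P^{n,x}\to u(\cdot,X^x)$ and $H^n(X^x,P^{n,x})\to H(X^x,u(\cdot,X^x))$ in $L^2(\mathrm dt\otimes\PP)$. The equation then shows that $Z^{n,x}$ converges as well. Hence
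\[
\mathrm dv(t,X^x_t)=-H_t(X^x_t,u(t,X^x_t))\dd t+\sigma u(t,X^x_t)\cdot\mathrm dB_t+Z^x_t\cdot\mathrm dB^0_t .
\]
This identity also holds under any $\Q\ll\PP$. So, for a control $(\Q,\alpha)$,
\[
v(t,X_t)+\int_0^t\big[H_s(X_s,u(s,X_s))-u(s,X_s)\cdot\alpha_s\big]\dd s
\]
is a $\Q$-local martingale. It is dominated by $C_K(\sup_t|X_t|^2+\cR_T^2+\int_0^T|\alpha_t|^2\dd t)$, so it is a martingale. The left side of \eqref{gap} therefore equals
\[
\E^\Q_t\int_t^T\big[\ell_s(X_s,\alpha_s)+u(s,X_s)\cdot\alpha_s-H_s(X_s,u(s,X_s))\big]\dd s,
\]
and strong convexity concludes the proof.
\end{proof}

The feedback $\hat a$ has linear growth. By Bene\v s's criterion \cite[Corollary 3.5.16]{KS}, applied conditionally on $\xi$, the process $\alpha_t=\hat a(t,X_t)$ defines a control $\Q^{f,\mu}\sim\PP_\mu$. It is optimal by \eqref{gap}. It is the only optimal control, because a drift of finite energy determines the law by Girsanov's theorem. We denote its flow by $\rho^{f,\mu}$, and write $\rho^{f,x}$ when $\mu=\delta_x$. Then $\rho^{f,\mu}=\int\rho^{f,x}\mu(\mathrm dx)$. Gronwall's inequality gives
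\begin{equation}\label{path}
|X_t|+|\alpha_t|\le C_K\big(|\xi|+\cR_t+\sup_{s\le t}|B^\alpha_s|\big),\qquad M_2(\rho^{f,\mu}_t)\le C_K(M_2(\mu)+\cR_t).
\end{equation}

We write $v_f=v(0,\cdot)$ and $\langle f,\rho\rangle=\E\int\!\!\int f_t\dd\rho_t\,\lambda(\mathrm dt)$, and we define
\[
\sd_\pm(\rho,\rho')^2:=\E\int\cR_t^{\pm2}\,\W_1(\rho_t,\rho'_t)^2\lambda(\mathrm dt),\qquad
[f]^2:=\E\int\cR_t^{-2}\Lip(f_t)^2\lambda(\mathrm dt).
\]
Then $\sd_-\le\sd_+$, and
\begin{equation}\label{duality}
|\langle f,\rho-\rho'\rangle|\le[f]\,\sd_+(\rho,\rho'),\qquad [F(\rho)-F(\rho')]\le C\sd_-(\rho,\rho').
\end{equation}
Monotonicity will control only the weaker distance $\sd_-$. For this reason the dependence on the starting point is estimated in $\sd_+$.

\begin{proposition}\label{prop:env}
Let $f,f'$ be environments of size $K$, and let $\mu,\mu'\in\cP_2(\R^d)$ with $M_2(\mu)\le K$. Then
\begin{equation}\label{key}
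c_K\,\sd_-(\rho^{f,\mu},\rho^{f',\mu})^2+\langle f-f',\rho^{f,\mu}-\rho^{f',\mu'}\rangle\le\int(v_f-v_{f'})\dd(\mu-\mu').
\end{equation}
\end{proposition}
\begin{proof}
Let $(\Q,\alpha)$ and $(\Q',\alpha')$ be the optimal controls from $\mu$ for $f$ and $f'$. Let $M,M'$ be their densities and $A=\int_0^T|\alpha_t-\alpha'_t|^2\dd t$. Since $B^0$ is a Brownian motion under both laws, $M$ and $M'$ are also the densities of the conditional laws given $\cF^0_T$. Put $\hh^2=\E[(\sqrt M-\sqrt{M'})^2|\cF^0_T]$. Testing against $1$-Lipschitz functions that vanish at $0$, and using Lemma \ref{lem:hell}, \eqref{bounds} and \eqref{path}, we get
\begin{equation}\label{W1}
\begin{aligned}
\W_1(\rho^{f,\mu}_t,\rho^{f',\mu}_t)&\le\E^\Q\big[|\alpha_t-\alpha'_t|\,\big|\,\cF^0_T\big]+\E\big[|M-M'|(|X_t|+|\alpha'_t|)\,\big|\,\cF^0_T\big]\\
&\le\E^\Q\big[|\alpha_t-\alpha'_t|\,\big|\,\cF^0_T\big]+C_K\cR_t\,\hh .
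\end{aligned}
\end{equation}
Also $\E[\hh^2]\le\E^\Q[\log(M/M')]=\E^\Q[A]/(2\sigma^2)$. Thus $\sd_-(\rho^{f,\mu},\rho^{f',\mu})^2\le C_K\E^\Q[A]$.

Now apply \eqref{gap} at time $0$, first to $\Q^{f,\mu}$ in the environment $f'$, then to $\Q^{f',\mu'}$ in the environment $f$:
\[
\int(v_f-v_{f'})\dd\mu-\langle f-f',\rho^{f,\mu}\rangle\ge\frac{c_0}2\E^\Q[A],\qquad
\langle f-f',\rho^{f',\mu'}\rangle-\int(v_f-v_{f'})\dd\mu'\ge0 .
\]
Adding these inequalities gives \eqref{key}.
\end{proof}

\begin{proposition}\label{prop:initial}
If $f$ is an environment of size $K$, then $\sd_+(\rho^{f,\mu},\rho^{f,\mu'})\le C_K\D(\mu,\mu')$.
\end{proposition}
\begin{proof}
By the convexity of $\W_1$ and Minkowski's inequality, we may take $\mu=\delta_x$ and $\mu'=\delta_{x'}$. Put $h=x'-x$ and $r=1+|x|+|x'|$. By \eqref{path}, $\sd_+\le C_Kr$. It remains to prove $\sd_+\le C_Kr^2|h|$.

Let $(\Q,\alpha)$ and $(\Q',\alpha')$ be the two optimal controls, realized on the same Wiener space, so that $X^{x'}=X^x+h$. Put $S_t=r+\cR_t+\sup_{s\le t}|X^x_s|$. Both states and both controls are bounded by $C_KS_t$. By Gronwall's inequality, $\E_t[S_T^j]\le C_KS_t^j$ for $j=2,4$, under either law. Define
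\[
e_t=\big(\E^\Q_t+\E^{\Q'}_t\big)\int_t^T|\alpha_s-\alpha'_s|^2\dd s,\qquad \Delta_t(\cdot)=\cJ^{x'}_t(\cdot)-\cJ^x_t(\cdot).
\]
Use each control from the other starting point in \eqref{gap}, and add the two inequalities:
\[
\frac{c_0}2e_t\le\E^\Q_t[\Delta_t(\alpha)]-\E^{\Q'}_t[\Delta_t(\alpha')].
\]
Since $\partial_x\ell$ is Lipschitz and $|\partial_x\ell_s(0)|\le C_K\cR_s$,
\[
|\Delta_t(\alpha)-\Delta_t(\alpha')|\le C|h|\int_t^T|\alpha_s-\alpha'_s|\dd s,\qquad |\Delta_t(\alpha')|\le C_K|h|S_T .
\]
Given $\cF_t$, the relative entropy of $\Q$ with respect to $\Q'$ is at most $e_t/(2\sigma^2)$. So Lemma \ref{lem:hell} bounds $(\E^\Q_t-\E^{\Q'}_t)[\Delta_t(\alpha')]$ by $C_K|h|S_t\sqrt{e_t}$. Therefore $e_t\le C_K|h|S_t\sqrt{e_t}$, that is,
\[
e_t\le C_K|h|^2S_t^2 .
\]

Let $A=\int_0^T|\alpha_t-\alpha'_t|^2\dd t$, which has finite moments. Under either law,
\[
\E[A^2]\le2\,\E\int_0^T|\alpha_t-\alpha'_t|^2e_t\dd t\le C_K|h|^2\,\E[AS_T^2],\qquad\text{so}\qquad \E[A^2]\le C_Kr^4|h|^4 .
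\]
The logarithm of the ratio of the two densities is
\[
\Lambda=\frac1\sigma\int_0^T(\alpha_t-\alpha'_t)\cdot\mathrm dB^\alpha_t+\frac A{2\sigma^2}.
\]
By the Burkholder-Davis-Gundy inequality and $1\wedge A\le\sqrt A$, we have $\E^\Q[1\wedge\Lambda^4]\le C\E^\Q[A^2]$. The same holds under $\Q'$. Let $\hh$ be the conditional Hellinger distance, as in the previous proof. The last bound of Lemma \ref{lem:hell} and Jensen's inequality give $\E[\hh^4]\le C_Kr^4|h|^4$.

As in \eqref{W1},
\[
\W_1(\rho^{f,x}_t,\rho^{f,x'}_t)\le|h|+\E^\Q\big[|\alpha_t-\alpha'_t|\,\big|\,\cF^0_T\big]+C_Kr\,\cR_t\,\hh .
\]
Since $\cR_T$ has all moments, Cauchy-Schwarz yields
\[
\sd_+^2\le C_K\big(|h|^2+\E^\Q[A^2]^{1/2}+r^2\,\E[\hh^4]^{1/2}\big)\le C_Kr^4|h|^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:value}
Let $f,f'$ be environments of size $K$. Then $v_f\in C^1(\R^d)$. For each $t$, the optimal control $(\Q,\alpha)$ from $x$ satisfies
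\begin{equation}\label{grad}
u(t,X^x_t)=\E^\Q_t\int_{[t,T]}\partial_x\ell_s(X^x_s,\alpha_s)\,\lambda(\mathrm ds)\quad\text{a.s.}
\end{equation}
Moreover,
\begin{equation}\label{cross}
|(v_f-v_{f'})(x)-(v_f-v_{f'})(x')|\le C_K\,[f-f']\,\mathsf c(x,x').
\end{equation}
\end{corollary}
\begin{proof}
Let $p_t(x)$ be the right side of \eqref{grad}. Using $(\Q,\alpha)$ from $x+h$ in \eqref{gap}, we get
\[
v(t,X^x_t+h)\le v(t,X^x_t)+p_t(x)\cdot h+C|h|^2 .
\]
So $p_t(x)$ is a supergradient. For $t>0$ this gives \eqref{grad}, since $X^x_t$ is a.s.\ a point of differentiability. For $t=0$, the map $p_0(x)=\langle\partial_x\ell,\rho^{f,x}\rangle$ is continuous by Proposition \ref{prop:initial}. A semiconcave function with a continuous selection of supergradients is $C^1$.

Let $f^s=f'+s(f-f')$. The function $s\mapsto v_{f^s}(x)$ is concave on $[0,1]$, with the bounded supergradient $\langle f-f',\rho^{f^s,x}\rangle$. Hence
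\[
(v_f-v_{f'})(x)=\int_0^1\langle f-f',\rho^{f^s,x}\rangle\dd s .
\]
Now \eqref{cross} follows from \eqref{duality} and Proposition \ref{prop:initial}.
\end{proof}

\section{Well-posedness and the upper bound}

For a flow $\rho$, let $\|\rho\|$ be the essential supremum of $M_2(\rho_t)/\cR_t$. We call $\rho$ \emph{tame} if $\|\rho\|<\infty$. Since $M_2$ is lower semicontinuous under $\W_1$, each set $\{\|\rho\|\le K\}$ is complete for $\sd_-$.

\begin{lemma}\label{lem:apriori}
Let $\rho$ be tame and let $\chi$ be $\mathbb F^0$-progressive with values in $[0,1]$. Suppose that $f=\chi F(\rho)+\bar f$ is an environment, that $\Lip(\bar f_t)\le\beta\cR_t$, and that $\rho=\rho^{f,\mu}$. Then $\|\rho\|\le C(1+M_2(\mu)+\beta)$.
\end{lemma}
\begin{proof}
Let $(\Q,\alpha)$ be the optimal control, and set
\[
m_t=1+M_2(\mu_t)+\beta\cR_t,\qquad n_t^2=\E^\Q\big[|\alpha_t|^2\big|\cF^0_t\big],\qquad I_t=\E^\Q\Big[\int_t^T|\alpha_s|^2\dd s\,\Big|\,\cF^0_t\Big].
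\]
Since $k_s\le CM_2(\rho_s)+\beta\cR_s$, we have $N_t^2\le C(m_t^2+I_t)$. By \eqref{gap} and \eqref{bounds},
\[
\E^\Q[\cJ_t(\alpha)|\cF^0_t]=\int v(t,x)\,\mu_t(\mathrm dx)\le Cm_t(m_t+N_t).
\]
The contribution of $\chi F(\rho)$ to the left side is nonnegative by \eqref{F}. By Lemma \ref{lem:coercive}, the left side is thus at least $cI_t-Cm_t(m_t+\sqrt{I_t})$. It follows that $I_t\le Cm_t^2$ and $N_t\le Cm_t$.

Next, compare the minimizer $\alpha_t$ with $a=0$:
\[
\frac{c_0}2|\alpha_t|^2+\chi_tF_t(X_t,\alpha_t,\rho_t)\le C\big(1+|X_t|+N_t+\beta\cR_t\big)|\alpha_t|+\chi_tF_t(X_t,0,\rho_t).
\]
Conditioning on $\cF^0_t$ and using \eqref{F} gives $n_t^2\le Cm_t(m_t+n_t)$, so $n_t\le Cm_t$. Finally, Minkowski's inequality gives $M_2(\mu_t)\le M_2(\mu)+\int_0^tn_s\dd s+C\cR_t$. We conclude by Gronwall's inequality.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $\sigma>0$, $\sigma_0\ge0$, and let Assumption \ref{ass} hold. For every $\mu\in\cP_2(\R^d)$ there is a unique equilibrium from $\mu$. Its flow satisfies $\|\rho\|\le C(1+M_2(\mu))$.
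\end{theorem}
\begin{proof}
\textit{Existence.} We look for a tame flow with $\rho=\rho^{F(\rho),\mu}$.

\textbf{Step 1.} We first switch off the interaction when the common noise is large. Fix $\Gamma\ge1$ and put $\chi_t=\chi^\Gamma_t=\mathbf 1_{\{\cR_t\le\Gamma\}}$. For $\kappa\in[0,1]$, a \emph{background} for $\kappa$ is a finite sum $\bar f=\chi\sum_iw_iF(\nu^i)$, with $\nu^i$ tame, $w_i\ge0$ and $\sum_iw_i\le1-\kappa$. Its \emph{weight} is $1+\sum_iw_i\|\nu^i\|$. Consider the equation
\begin{equation}\label{cont}
\rho=\rho^{\kappa\chi F(\rho)+\bar f,\,\mu},\qquad \rho\text{ tame}.
\end{equation}
By Lemma \ref{lem:apriori}, there is $K_0=C(1+M_2(\mu))\ge1$ such that every solution has $\|\rho\|$ at most $K_0$ times the weight. We only use weights up to $e^{2K_0}$, which fixes the constant in \eqref{key}. Let $\rho,\rho'$ solve \eqref{cont} for the backgrounds $\bar f,\bar f'$. By \eqref{key} and monotonicity,
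\[
c_{K_0}\sd_-(\rho,\rho')^2\le-\langle\bar f-\bar f',\rho-\rho'\rangle\le\Gamma^2[\bar f-\bar f']\,\sd_-(\rho,\rho').
\]
Hence the solution is unique, and
\begin{equation}\label{contr}
\sd_-(\rho,\rho')\le C_{K_0}\Gamma^2[\bar f-\bar f'].
\end{equation}

Take a large integer $n\ge2K_0$ and put $\beta_j=(1+2K_0/n)^{n-j}\le e^{2K_0}$. We show by induction that \eqref{cont} is solvable for $\kappa=j/n$ and all backgrounds of weight at most $\beta_j$. For $j=0$ this follows from \eqref{path}.

Assume the claim for $j$, and let $\bar f$ be a background for $(j+1)/n$ of weight at most $\beta_{j+1}$. If $\|\nu\|\le2K_0\beta_{j+1}$, then $\bar f+\frac1n\chi F(\nu)$ is a background for $j/n$ of weight at most $\beta_j$. Let $\Psi(\nu)$ be the corresponding solution. Then $\|\Psi(\nu)\|\le K_0\beta_j\le2K_0\beta_{j+1}$. By \eqref{contr} and \eqref{duality}, $\Psi$ is a contraction for $\sd_-$ once $n$ is large in terms of $\Gamma$ and $K_0$. Its fixed point proves the claim for $j+1$.

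The case $j=n$ gives a flow $\rho^\Gamma=\rho^{\chi^\Gamma F(\rho^\Gamma),\mu}$ with $\|\rho^\Gamma\|\le K_0$.

\textbf{Step 2.} For $\Gamma<\Gamma'$, \eqref{key} and monotonicity give
\[
c_{K_0}\sd_-(\rho^\Gamma,\rho^{\Gamma'})^2\le\big\langle(\chi^{\Gamma'}-\chi^\Gamma)F(\rho^{\Gamma'}),\rho^\Gamma-\rho^{\Gamma'}\big\rangle\le C_{K_0}\E\big[\cR_T^2\mathbf 1_{\{\cR_T>\Gamma\}}\big].
\]
So $\rho^\Gamma$ converges for $\sd_-$ to a flow $\rho$ with $\|\rho\|\le K_0$. Let $\hat\rho=\rho^{F(\rho),\mu}$. By \eqref{key} and \eqref{duality},
\[
c_{K_0}\sd_-(\hat\rho,\rho^\Gamma)^2\le[F(\rho)-\chi^\Gamma F(\rho^\Gamma)]\;\sd_+(\hat\rho,\rho^\Gamma).
\]
The first factor tends to $0$ and the second is bounded. Hence $\hat\rho=\rho$.

\textit{Uniqueness.} Let $\rho'$ be the flow of any equilibrium from $\mu$, tame or not. Its optimality gives $\langle L^0+F(\rho'),\rho'-\rho\rangle\le0$. By monotonicity, $\langle L^0+F(\rho),\rho'-\rho\rangle\le0$. So this equilibrium is optimal in the environment $F(\rho)$, where the optimal control is unique.
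\end{proof}

\begin{theorem}\label{thm:upper}
Let $\sigma>0$, $\sigma_0\ge0$, and let Assumption \ref{ass} hold. Then $V(t,\cdot,\mu)\in C^1(\R^d)$. If $M_2(\mu),M_2(\mu')\le K$, then $|\partial_xV(t,x,\mu)|\le C_K(1+|x|)$ and
\begin{equation}\label{main}
|\partial_xV(t,x,\mu)-\partial_xV(t,x,\mu')|\le C_K(1+|x|)^2\,\D(\mu,\mu')
\end{equation}
for all $t\in[0,T]$ and $x\in\R^d$. In particular, if $2\le q<\infty$, $1\le p\le q$ and $M_q(\mu),M_q(\mu')\le K$, then
\[
|\partial_xV(t,x,\mu)-\partial_xV(t,x,\mu')|\le C_K(1+|x|)^2\,\W_p(\mu,\mu')^{\theta(p,q)} .
\]
\end{theorem}
\begin{proof}
For $t=T$, \eqref{main} follows from Assumption \ref{ass}(i) and $\W_1\le\D$. Otherwise we may take $t=0$. Let $\rho,\rho'$ be the equilibrium flows, and put $f=F(\rho)$, $f'=F(\rho')$ and $\delta=\sd_-(\rho,\rho')$. The function $V(0,\cdot,\mu)-v_f$ is constant. So the first two assertions follow from Corollary \ref{cor:value} and \eqref{bounds}.

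By \eqref{duality}, $[f-f']\le C\delta$. By monotonicity, $\langle f-f',\rho-\rho'\rangle\ge0$. Thus \eqref{key} and \eqref{cross} give
\[
\sd_-(\rho,\rho^{f',\mu})^2\le C_K\,\delta\,\D(\mu,\mu').
\]
Proposition \ref{prop:initial} gives $\sd_-(\rho^{f',\mu},\rho')\le C_K\D(\mu,\mu')$. By the triangle inequality and Young's inequality, $\delta\le C_K\D(\mu,\mu')$. Dividing \eqref{cross} by $|x-x'|$ and letting $x'\to x$ proves \eqref{main}. The last assertion follows from Lemma \ref{lem:holder}.
\end{proof}

\section{Optimality of the exponents}

Fix a smooth even function $\varphi$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies
\[
\varphi''\ge-1,\qquad \varphi''=-1\ \text{on }[-\tfrac3{10},\tfrac3{10}],\qquad \varphi''\ge0\ \text{on }[\tfrac12,\infty),\qquad \varphi'<0\ \text{on }(0,1).
\]
To construct it, choose a smooth even $\psi$ supported in $[-1,1]$ with $\int_0^1\psi=0$. Take it equal to $-1$ on $[0,\frac3{10}]$, with values in $[-1,0]$ on $[0,\frac12]$, and positive on $(\frac12,1)$. Then put $\varphi(s)=\int_s^\infty(r-s)\psi(r)\dd r$.

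Let $R_n=4^n$, and let $1\le J_n\le R_n/2$ with $J_n\to\infty$. Define
\[
g(y)=\sum_{n\ge1}J_n^2\,\varphi\Big(\frac{y-R_n}{J_n}\Big).
\]
The terms have disjoint supports. So $0\le g(y)\le Cy^2$, $g''\ge-1$, and all derivatives of order at least two are bounded. For $d\in\{1,2\}$ and $\be=(1,\dots,1)$, we take
\begin{equation}\label{example}
L(x,a,\rho)=\tfrac12|a|^2,\qquad G(x,\mu)=g(x_1)+(\be\cdot x)\int\be\cdot y\,\mu(\mathrm dy).
\end{equation}
These data satisfy Assumption \ref{ass}. Indeed, the integral in (iv) equals $(\int\be\cdot y\dd(\mu-\mu'))^2$ at $t=T$ and vanishes for $t<T$. The smallness condition of \cite{LLMW} holds trivially. Examples in higher dimension are obtained by adding coordinates on which $G$ does not depend.

In this section $\tau=T-t$. Constants may depend on $\tau,p,q$ and on a fixed base point $(x,\mu)$, but never on $n$.

\subsection{An explicit example without common noise}

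Let $d=1$ and $\sigma_0=0$. For $z\in\R$, define the probability measure and its mean
\[
\pi_z(\mathrm dy)\propto\exp\Big(-\frac{(y-z)^2}{2\sigma^2\tau}-\frac{g(y)}{\sigma^2}\Big)\dd y,\qquad m(z)=\int y\,\pi_z(\mathrm dy).
\]
The density of $\pi_z$ with respect to $\mathcal N(z,\sigma^2\tau)$ is at most $e^{C(1+z^2)}$. Applying Jensen's inequality to $\exp((y-z)^2/(4\sigma^2\tau))$, we get $\int y^2\dd\pi_z\le C(1+z^2)$. Hence
\begin{equation}\label{m}
|m(z)|\le C(1+|z|),\qquad 0<m'(z)=\frac{\operatorname{Var}(\pi_z)}{\sigma^2\tau}\le C(1+z^2).
\end{equation}

The energy $\frac12\E^\Q\int|\alpha_s|^2\dd s$ of a control is $\sigma^2$ times the relative entropy of $\Q$ with respect to $\PP$. Suppose the terminal mean of the population is a constant $b$. By the Gibbs variational principle, a player starting from $x$ has terminal law $\pi_{x-\tau b}$ and value
\[
w(x,b)=-\sigma^2\log\E\exp\Big(-\frac{g(x+\sigma B_\tau)+b\,(x+\sigma B_\tau)}{\sigma^2}\Big).
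\]
Since $m$ is increasing, the consistency condition
\begin{equation}\label{b}
b=\int m(y-\tau b)\,\mu(\mathrm dy)
\end{equation}
has a unique solution $b(\mu)$. It gives the equilibrium of Theorem \ref{thm:exist}. Therefore
\begin{equation}\label{explicit}
V(t,x,\mu)=w(x,b(\mu)),\qquad \partial_xw(x,b)=\frac{x-m(x-\tau b)}\tau,\qquad \partial_bw(x,b)=m(x-\tau b).
\end{equation}

\begin{lemma}\label{lem:layer}
Let $\tau\ge1$. For every $n$ there are $z<z'$ with $|z|\le CR_n$, $z'-z\le C/J_n$ and $m(z')-m(z)=J_n/120$.
\end{lemma}
\begin{proof}
Write $R=R_n$ and $l=J_n/10$. Since $\pi_z(\mathrm dy)\propto e^{zy/(\sigma^2\tau)}\pi_0(\mathrm dy)$, the distribution function $\Pi_z(y)$ of $\pi_z$ decreases continuously from $1$ to $0$ as $z$ increases. Choose $z$ with $\Pi_z(R)=\frac12$. If $z\ge0$, then
\[
1\ge\frac{\pi_z([2R,\infty))}{\pi_z((-\infty,R])}\ge e^{zR/(\sigma^2\tau)}\pi_0([2R,\infty))\ge e^{zR/(\sigma^2\tau)-CR^2}.
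\]
If $z<0$, then similarly $1\ge\pi_z((-\infty,0])/\pi_z([R,\infty))\ge e^{|z|R/(\sigma^2\tau)}\pi_0((-\infty,0])$. In both cases $|z|\le CR$.

On $[R-3l,R+3l]$ we have $g''=-1\le-1/\tau$. So the density of $\pi_z$ is log-convex there, hence convex. The middle third of this interval therefore has mass at most $\frac13$. It follows that
\[
\Pi_z(R-l)\ge\tfrac16,\qquad \pi_z([R+l,\infty))\ge\tfrac16 .
\]
For $z''=z+4\sigma^2\tau/l$ we obtain
\[
\Pi_{z''}(R)\le\frac{\pi_{z''}((-\infty,R])}{\pi_{z''}([R+l,\infty))}\le e^{-4}\,\frac{1/2}{1/6}<\frac1{12}.
\]
Thus $\Pi_z-\Pi_{z''}$ is nonnegative on $\R$ and at least $\frac1{12}$ on $[R-l,R]$. So $m(z'')-m(z)=\int(\Pi_z-\Pi_{z''})\dd y\ge l/12$. Choose $z'\in(z,z'']$ by continuity.
\end{proof}

\begin{theorem}\label{thm:1d}
Consider the data \eqref{example} with $d=1$, $\sigma>0$ and $\sigma_0=0$. Let $x\in\R$, $2\le q<\infty$, and let $\mathcal O\subset\cP_q(\R)$ be open and nonempty.
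\begin{enumerate}
\item[(i)] If $\tau<1$, then $\partial_xV(t,\cdot,\cdot)$ is globally Lipschitz, under $\W_1$ for the measure.
\item[(ii)] If $\tau\ge1$, then $\partial_xV(t,x,\cdot)$ is not $\W_1$-Lipschitz on $\mathcal O$.
\end{enumerate}
Assume now that $\tau\ge1$ and $J_n=R_n/2$.
\begin{enumerate}
\item[(iii)] Let $1\le p\le q$ with $\theta(p,q)<1$. There are $c>0$ and $\nu_n\ne\nu'_n$ in $\mathcal O$ such that $\W_p(\nu_n,\nu'_n)\to0$ and
\begin{equation}\label{lower}
|\partial_xV(t,x,\nu_n)-\partial_xV(t,x,\nu'_n)|\ge c\,\W_p(\nu_n,\nu'_n)^{\theta(p,q)} .
\end{equation}
\item[(iv)] For $\mu$ in a dense $G_\delta$ subset of $\cP_2(\R)$, for all $y\in\R$ with at most one exception, and for all $\gamma>\frac12$,
\[
\limsup_{\W_2(\nu,\mu)\to0}\frac{|V(t,y,\nu)-V(t,y,\mu)|}{\W_2(\nu,\mu)^\gamma}=\infty .
\]
In particular, $V(t,y,\cdot)$ is not Lions differentiable at $\mu$.
\end{enumerate}
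\end{theorem}
\begin{proof}
(i) The Brascamp-Lieb inequality \cite{BL} bounds the variance of a density $e^{-\phi}$ by $1/\inf\phi''$ when this infimum is positive. It gives $m'\le1/(1-\tau)$. By \eqref{b} and the monotonicity of $m$, $|b(\mu)-b(\nu)|\le\W_1(\mu,\nu)/(1-\tau)$. The claim follows from \eqref{explicit}.

(ii) and (iii). Fix $\mu\in\mathcal O$ and $\eta\in(0,1)$. Write $R=R_n$, $J=J_n$ and $\varepsilon=\eta R^{-q}$, and take $z,z'$ from Lemma \ref{lem:layer}. By \eqref{m}, the function
\[
\Psi(b)=b-(1-\varepsilon)\int m(y-\tau b)\,\mu(\mathrm dy)
\]
satisfies $|\Psi(0)|\le C$ and $1\le\Psi'(b)\le C(1+b^2)$. Define
\[
b=\Psi^{-1}(\varepsilon m(z)),\qquad y=z+\tau b,\qquad \nu_n=(1-\varepsilon)\mu+\varepsilon\delta_y ,
\]
and define $b',y',\nu'_n$ in the same way from $z'$. By \eqref{b}, $b(\nu_n)=b$ and $b(\nu'_n)=b'$.

Since $\varepsilon R^2\le1$, the numbers $b,b'$ are bounded, uniformly in $n$ and $\eta$. Hence
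\[
c\,\varepsilon J\le b'-b\le\varepsilon J,\qquad |y|,|y'|\le CR,\qquad 0<y'-y\le\frac CJ+\tau\varepsilon J\le\frac CJ .
\]
In particular, $\W_q(\nu_n,\mu)^q+\W_q(\nu'_n,\mu)^q\le C\eta$. We fix $\eta$ so small that all these measures lie in $\mathcal O$. The function $m'$ is bounded below on compact sets, so \eqref{explicit} gives
\[
|\partial_xV(t,x,\nu_n)-\partial_xV(t,x,\nu'_n)|\ge c(b'-b)\ge c\,\varepsilon J,\qquad \W_p(\nu_n,\nu'_n)\le\frac{C\varepsilon^{1/p}}J .
\]
For $p=1$, the ratio of these two quantities is at least $cJ_n^2\to\infty$, which proves (ii). If $J=R/2$, the first is at least $c\eta R^{1-q}$ and the second is at most $CR^{-(p+q)/p}$. This proves (iii).

(iv) By Theorem \ref{thm:upper} and \eqref{explicit}, $b$ is continuous on $\cP_2(\R)$. For $j\ge1$, let $E_j$ be the set of $\mu$ such that
\[
|b(\nu)-b(\mu)|\le j\,\W_2(\nu,\mu)^{\frac12+\frac1j}\quad\text{whenever }\W_2(\nu,\mu)<1/j .
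\]
The set $E_j$ is closed. It has empty interior by the construction above with $p=q=2$. By Baire's theorem, the complement of $\bigcup_jE_j$ is a dense $G_\delta$ set. For $\mu$ in this set, the assertion holds with $b$ in place of $V(t,y,\cdot)$. It transfers to $V$ whenever $\partial_bw(y,b(\mu))=m(y-\tau b(\mu))$ is nonzero, and $m$ has at most one zero.
\end{proof}

Since $|g'|\le CJ_n$ on the support of the $n$-th term of $g$, part (ii) shows that the $\W_1$-Lipschitz estimate can fail however slowly $g'$ grows.

\begin{corollary}\label{cor:noweak}
Let $d=1$, $\sigma>0$, $\sigma_0=0$ and $T\ge1$. The master equation with data \eqref{example} has no weak solution, and no vectorial weak solution, in the sense of \cite[Definition 4.1]{LLMW}.
\end{corollary}
\begin{proof}
The gradient of a weak solution is a vectorial weak solution, so suppose that $U$ is one. By definition, $U$ is continuous and uniformly Lipschitz in $(x,\mu)$. Let $(\mu_s)$ be the deterministic flow started from $\delta_0$ with drift $-U$. The definition then requires $u(s,x)=U(s,x,\mu_s)$ to solve
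\[
\partial_su+\tfrac{\sigma^2}2\partial_{xx}u-\partial_x\big(\tfrac12u^2\big)=0,\qquad u(T,x)=g'(x)+b,
\]
in the sense of distributions, where $b$ is the mean of $\mu_T$. By parabolic regularity, $u$ is smooth for $0<s<T$. It has a primitive $v$ in $x$, continuous on $[0,T]\times\R$, with
\[
\partial_sv+\tfrac{\sigma^2}2\partial_{xx}v-\tfrac12(\partial_xv)^2=0,\qquad v(T,x)=g(x)+bx .
\]
Then $e^{-v/\sigma^2}$ is a positive solution of the backward heat equation. Such solutions are determined by their terminal values \cite{Widder}. So $u(0,x)=(x-m(x-\tau b))/\tau$ with $\tau=T$. By Lemma \ref{lem:layer} this function is not Lipschitz, a contradiction.
\end{proof}

\subsection{The example with common noise}

With common noise the terminal mean is random, and formula \eqref{explicit} is lost. We locate the layers by a direct estimate of the control problem.

For $s_0\in(\frac12,1)$, put $\kappa=-\varphi'(s_0)>0$. If $s_0$ is close enough to $1$, then
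\begin{equation}\label{tent}
\varphi(s)\ge\varphi(s_0)+\kappa(s_0-|s|)\quad\text{for all }s\in\R .
\end{equation}
For $|s|\ge\frac12$ this follows from convexity. For $|s|\le\frac12$ it holds as soon as $\varphi(s_0)+\kappa\le\varphi(\frac12)$. The ratio $s_0/\kappa$ is continuous and tends to $\infty$ as $s_0\to1$. So there is $\tau_0$, depending only on $\varphi$, such that every $\tau\ge\tau_0$ equals $s_0/\kappa$ for some $s_0$ satisfying \eqref{tent}.

\begin{theorem}\label{thm:common}
Consider the data \eqref{example} with $d=2$, $J_n=R_n/2$, $\sigma>0$, $\sigma_0\ge0$ and $\tau\ge\tau_0$. Let $2\le q<\infty$ and $1\le p\le q$ with $\theta(p,q)<1$. Let $\mathcal O\subset\cP_q(\R^2)$ be open and nonempty. Then there are $x\in\R^2$, $c>0$ and $\nu_n\ne\nu'_n$ in $\mathcal O$ such that $\W_p(\nu_n,\nu'_n)\to0$ and \eqref{lower} holds.
\end{theorem}
\begin{proof}
We may take the initial time to be $0$ and $T=\tau$. Write $U=(U_1,U_2)=\partial_xV$. For an equilibrium from $\nu$, let $b=\int\be\cdot y\,\mu_T(\mathrm dy)$. By \eqref{grad}, $U_2(0,x,\nu)=\E[b]$, so we may omit $x$ in $U_2$. The optimal control is $-u(t,X_t)$, and by \eqref{grad} it has constant expectation. A player starting from $x$ thus has mean terminal position $x-\tau U(0,x,\nu)$. Integrating against $\nu$ gives
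\begin{equation}\label{identity}
(1+\tau)U_2(0,\nu)+\tau\int U_1(0,x,\nu)\,\nu(\mathrm dx)=\int\be\cdot x\,\nu(\mathrm dx).
\end{equation}
Fix a finitely supported $\mu\in\mathcal O$. From now on, $b$ and $\mu_t$ refer to the equilibrium from $\mu$, and $b_t=\E[b|\cF^0_t]$. Then $|b_t|\le C\cR_t$.

\textbf{Step 1.} We claim that $\|b_t-b_0\|_{L^4}\le C\sqrt t$.

The construction in Proposition \ref{prop:control} commutes with conditioning on $\cF^0_t$. So, for almost every path of $B^0$ on $[0,t]$, the continuation of the equilibrium is an optimal control from $\mu_t$ against its own flow. By uniqueness it is the equilibrium from $(t,\mu_t)$. Hence $b_t=U_2(t,\mu_t)$.

On $\{\cR_t\le2\}$ the moment $M_2(\mu_t)$ is bounded. There \eqref{main} gives, with $\Q$ the equilibrium law,
\[
|b_t-U_2(t,\mu)|\le C\D(\mu_t,\mu)\le C\,\E^\Q\big[(1+|\xi|+|X_t|)^2|X_t-\xi|\,\big|\,\cF^0_t\big].
\]
By \eqref{path}, the right side has $L^4$ norm at most $C\sqrt t$. The event $\{\cR_t>2\}$ has probability at most $Ct^4$, and $b_t-U_2(t,\mu)$ is bounded in $L^8$. So $\|b_t-U_2(t,\mu)\|_{L^4}\le C\sqrt t$. The claim follows, since $U_2(t,\mu)$ is deterministic and $\E[b_t]=b_0$.

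\textbf{Step 2.} For a control $(\Q,\alpha)$ from $x$, put $\beta_t=\alpha_t+b_t\be$ and
\[
\zeta_t=\sigma B^{\alpha}_{t,1}+\sigma_0B^0_{t,1}-\int_0^t(\tau-s)\dd b_s ,
\]
where the index $1$ denotes the first coordinate. Then $\zeta$ is a $\Q$-martingale. By Step 1 and integration by parts, $\|\zeta_t\|_{L^4(\Q)}\le C\sqrt t$, uniformly in the control. We have
\[
\E^\Q[b\,\be\cdot X_T]=b_0\,\be\cdot x+\E^\Q\int_0^\tau b_t\,\be\cdot\alpha_t\dd t+\sigma_0\E[b\,\be\cdot B^0_T].
\]
Completing the square gives $V(0,x,\mu)=b_0\,\be\cdot x+\Phi(x_1-\tau b_0)+\text{const}$, where
\[
\Phi(z)=\inf_{(\Q,\alpha)}\E^\Q\Big[\frac12\int_0^\tau|\beta_t|^2\dd t+g(Y)\Big],\qquad Y=z+\int_0^\tau\beta_{t,1}\dd t+\zeta_\tau .
\]

Write $R=R_n$, $J=J_n$, $a=\kappa J$ and $A=J^2(\varphi(s_0)+\kappa s_0)$. By \eqref{tent}, $g(y)\ge A-a|y-R|$ for all $y$, with tangency at $y=R\pm a\tau$. We claim that
\begin{equation}\label{kink}
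\Big|\Phi(z)-\Big(A-\frac{a^2\tau}2-a|z-R|\Big)\Big|\le C_*\qquad\text{for }|z-R|\le1,
\end{equation}
with $C_*\ge1$ independent of $n$. For the upper bound, take $\beta\equiv(\pm a,0)$ with the sign of $z-R$. Expand $g$ to second order at $R\pm a\tau$, using $\E^\Q[\zeta_\tau]=0$ and the bound on $g''$.

For the lower bound, take any control. Let $\vartheta\in\{-1,1\}$ be the sign of $Y-R$, and put
\[
\vartheta_t=\E^\Q_t[\vartheta],\qquad \gamma_t=1-\E^\Q[\vartheta_t^2]=\E^\Q|\vartheta-\vartheta_t| .
\]
The function $\gamma$ is nonincreasing. Since $\frac12\beta_{t,1}^2-a\vartheta_t\beta_{t,1}\ge-\frac12a^2\vartheta_t^2$, the cost of the control is at least
\begin{equation}\label{low}
A-\frac{a^2\tau}2-a|z-R|+\frac{a^2}2\int_0^\tau\gamma_t\dd t-a\,\E^\Q[\vartheta\zeta_\tau].
\end{equation}
Let $t_k=\min\{2^ka^{-2},\tau\}$. The sums below run over the $k\ge0$ with $t_k<\tau$. By the martingale property and H\"older's inequality,
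\[
\E^\Q[\vartheta(\zeta_{t_{k+1}}-\zeta_{t_k})]=\E^\Q[(\vartheta-\vartheta_{t_k})(\zeta_{t_{k+1}}-\zeta_{t_k})]\le C\gamma_{t_k}^{3/4}\sqrt{t_k}.
\]
Also $a\,\E^\Q|\zeta_{t_0}|\le C$. By Young's inequality,
\[
a\,\E^\Q[\vartheta\zeta_\tau]\le C+C\sum_k(2^k\gamma_{t_k})^{3/4}\,2^{-k/4}\le C+\frac14\sum_k2^k\gamma_{t_k}\le C+\frac{a^2}2\int_0^\tau\gamma_t\dd t .
\]
The last step uses $\gamma\ge\gamma_{t_k}$ on the disjoint intervals $(t_k/2,t_k)$. Together with \eqref{low}, this proves \eqref{kink}.

For large $n$ we have $h:=4C_*/a\le1$, and \eqref{kink} gives $\Phi(R)-\Phi(R\pm h)\ge ah/2$. The function $\Phi$ is $C^1$ by Theorem \ref{thm:upper}. By the mean value theorem, there are $y,y'\in\R^2$ with
\begin{equation}\label{jump}
|y|,|y'|\le CR,\qquad |y-y'|\le C/R,\qquad U_1(0,y,\mu)-U_1(0,y',\mu)\ge a=\kappa R/2 .
\end{equation}

\textbf{Step 3.} Let $\varepsilon=\eta R^{-q}$ with $\eta\in(0,1)$, and put
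\[
\nu_n=(1-\varepsilon)\mu+\varepsilon\delta_y,\qquad \nu'_n=(1-\varepsilon)\mu+\varepsilon\delta_{y'} .
\]
These measures are within $\W_q$-distance $C\eta^{1/q}$ of $\mu$, and $\D(\mu,\nu_n)+\D(\mu,\nu'_n)\le C\varepsilon R$. By \eqref{main}, replacing $\mu$ by $\nu_n$ or $\nu'_n$ in \eqref{jump} changes each value of $U_1$ by at most $C\varepsilon R^3\le C\eta R$. Fix $\eta$ so small that $\nu_n,\nu'_n\in\mathcal O$ and
\[
U_1(0,y,\nu_n)-U_1(0,y',\nu'_n)\ge a/2 .
\]
Subtracting the identities \eqref{identity} for $\nu_n$ and $\nu'_n$, we obtain for large $n$
\[
(1+2\tau)\max_{x\in\operatorname{supp}\mu}|U(0,x,\nu_n)-U(0,x,\nu'_n)|\ge\frac{\tau\varepsilon a}2-\frac{C\varepsilon}R\ge cR^{1-q}.
\]
Along a subsequence, the maximum is attained at a single point $x$. Since $\W_p(\nu_n,\nu'_n)\le CR^{-(p+q)/p}$, this proves \eqref{lower}.
\end{proof}

\end{document}
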